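# Laguerre deconvolution with unknown noise from the two orders of contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,V,U$ be independent, with $X,V\ge 0$ and $U$ uniform on $[0,1]$. Comte and Genon-Catalot estimate the density $f$ of $X$ from $W=(X+V)U$, or from $T=XU+V$, when the law of $V$ is known. We show that this knowledge is unnecessary if independent samples of both $W$ and $T$ are available. The two observed laws determine the laws of $X$ and $V$ by a closed formula, and a triangular recursion gives a Laguerre projection estimator of $f$. We obtain the exact order of the minimax $\mathbb L^2$-risk in the two sample sizes. This is done on Sobolev-Laguerre balls of index $s>1$, for bounded first moments and a noise whose Laplace transform has modulus of order $|1+p|^{-r}$ on the right half-plane. Under these conditions, a vanishing proportion of observations of $T$ suffices to reproduce the known-noise estimator to first order. A data-driven version attains the minimax rate up to a logarithmic factor.

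**Keywords.** Blind deconvolution. Identifiability. Laguerre basis. Minimax rate. Multiplicative censoring.

**MSC2020.** 62G07, 62C20.

## 1. Introduction

An additive noise and a multiplicative censoring can act on a nonnegative variable in two orders:
$$W=(X+V)U,\qquad T=XU+V. \tag{1}$$
Here $X,V,U$ are independent, $X$ has unknown density $f$, $V\geq 0$, and $U$ is uniform on $[0,1]$. Comte and Genon-Catalot (2017) observe that the two models are not equivalent and build a Laguerre estimator of $f$ in each. They combine the method of Belomestny *et al.* (2016) for $Y=XU$ with that of Mabon (2017) for $Z=X+V$. Both estimators use the law of $V$, without which neither model identifies $f$.

We ask whether the difference between the two orders can replace the knowledge of the noise. We observe two independent i.i.d. samples
$$W_1,\dots,W_n\qquad\text{and}\qquad T_1,\dots,T_N, \tag{2}$$
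and both $f$ and the law of $V$ are unknown. One may think of a random attenuator placed after a source of noise in one experiment and before it in another. No value of $X$ is measured twice, and $V$ is never observed alone.

The answer is positive. First, the laws of $W$ and $T$ determine those of $X$ and $V$, with no assumption other than nonnegativity. Second, suppose that $f$ has Sobolev-Laguerre regularity $s>1$, that the noise is ordinary smooth of order $r>0$ in the sense of (A2) below, and that first moments are bounded. The minimax risk then has order
$$\psi_1(n)+\psi_2(N),$$
where
$$\psi_1(n)=\begin{cases}n^{-2s/(2s+2r+3)},& r<3/2,\\ (\log n/n)^{s/(s+3)},& r=3/2,\\ n^{-s/(s+2r)},& r>3/2,\end{cases}\qquad \psi_2(N)=(N\log^2N)^{-2s/(2s+2r+1)}. \tag{3}$$
The logarithm in $\psi_2$ is a gain, and it is sharp. Third, under the same conditions, $N=n^{(2s+2r+1)/(2s+2r+3)}$ observations of $T$ make the difference between our estimator and the known-noise estimator negligible compared with this risk.

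An unknown noise is usually handled with additional data of one of two kinds. A pure noise sample is used by Neumann (1997), Johannes (2009) and, in the Laguerre basis, Comte and Mabon (2017). Repeated measurements are used by Kotlarski (1967), Li and Vuong (1998), Delaigle *et al.* (2008) and Capitao-Miniconi *et al.* (2024); see also Gassiat *et al.* (2022) for multivariate signals. Our inversion formula has the exponential form of Kotlarski's identity, but involves only marginal laws.

The closest design is that of Meister *et al.* (2010). They use two samples whose errors have different deterministic scales or are averaged over different numbers of replicates, and they obtain nearly optimal rates. A constant $U$ in (1) would give a design of their type. Here the scale is random and unobserved. To our knowledge, experiment (2) has not been studied before.

Section 2 introduces the basis and the assumptions, and Section 3 treats identifiability. Section 4 contains the estimator, the upper and lower bounds, and the adaptive procedure. Section 5 gathers some remarks. The proofs are in Section 6, and the Appendix recalls two standard tools.

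## 2. Laguerre basis and function classes

### 2.1. Laguerre coefficients and Laplace transforms

We denote by $\|\cdot\|$ the norm of $\mathbb L^2(\mathbb R^+)$ and by $\star$ the convolution product. The functions
$$\varphi_j(y)=\sqrt2\,e^{-y}\sum_{k=0}^j\binom jk\frac{(-2y)^k}{k!},\qquad j\ge0,$$
form an orthonormal basis and satisfy $|\varphi_j|\le\varphi_j(0)=\sqrt2$. We set $a_j(f)=\langle f,\varphi_j\rangle$ and $f_m=\sum_{j<m}a_j(f)\varphi_j$.

We write $L_\xi(p)=\mathbb Ee^{-p\xi}$ for a random variable $\xi$, and $L_h(p)=\int_0^\infty e^{-py}h(y)dy$ for a function $h$. The generating function of the basis is
$$\sum_{j\ge0}\varphi_j(y)w^j=\frac{1+p}{\sqrt2}\,e^{-py},\qquad p=\frac{1+w}{1-w},\quad |w|<1. \tag{4}$$
For $\Phi$ holomorphic near $p=1$, define
$$\sum_{j\geq 0}c_j(\Phi)w^j=\frac{1+p}{\sqrt2}\Phi(p),\qquad \Pi_m\Phi=\sum_{j<m}c_j(\Phi)\varphi_j .$$
Then $c_j(L_X)=a_j(f)$ and $\Pi_mL_X=f_m$. This is the principle of the Laplace inversion method of Weeks (1966).

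### 2.2. Assumptions

For $s>1$, $r>0$, $D>0$ and $K\ge1$, let $\mathcal P=\mathcal P(s,r,D,K)$ be the set of pairs formed by a density $f\in\mathbb L^2(\mathbb R^+)$ and a law of $V$ such that:

**(A1)** $\sum_jj^sa_j^2(f)\le D$ and $\mathbb EX\le K$.

**(A2)** $K^{-1}\le|1+p|^r|L_V(p)|\le K$ for $\operatorname{Re}p>0$, and $\mathbb EV\le K$.

Condition (A1) places $f$ in a Sobolev-Laguerre ball. Condition (A2) is of the kind used by Comte *et al.* (2017), but $r$ need not be an integer. For $K$ large enough, it holds for a Gamma law of shape $r$, and for a sum of independent Gamma variables whose shapes add up to $r$.

The constants $c,C,\nu_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(s,r,D,K)$.

## 3. Identifiability when the noise is unknown

The first result requires no density, moment or regularity.

**Theorem 3.1.** *Let $X,V$ be nonnegative, and let $U$ have any known law on $(0,1]$ with $\mathbb P(U<1)>0$, the three variables being independent. Then the laws of $W$ and $T$ determine the laws of $X$ and $V$.*

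*If $U$ is uniform, set $R(p)=(pL_W(p))'/L_T(p)$. Then, for $p>0$,*
$$L_Y(p)=\exp\int_0^p\frac{R(u)-1}{u}\,du,\qquad L_X=R\,L_Y,\qquad L_V=\frac{L_T}{L_Y}. \tag{5}$$

With a third observed law, neither noise has to be known.

**Corollary 3.1.** *Suppose that the law of $U$ is unknown, with $0<U\le1$ and $\mathbb P(U<1)>0$, and that $\mathbb P(X+V>0)>0$. Then the laws of $Z$, $W$ and $T$ determine those of $X$, $V$ and $U$.*

In Section 4, $U$ is uniform.

## 4. Projection estimator of $f$ when both $W_i$'s and $T_i$'s are observed

### 4.1. Construction

As $L_Z=(pL_W)'$, we set
$$\hat L_Z(p)=\frac1n\sum_{i=1}^n(1-pW_i)e^{-pW_i},\qquad \hat L_T(p)=\frac1N\sum_{i=1}^Ne^{-pT_i},\qquad \hat R=\frac{\hat L_Z}{\hat L_T}.$$
Define $\hat L_Y$ and $\hat L_X$ by substituting $\hat R$ for $R$ in (5). These functions are holomorphic near $[0,\infty)$, because $\hat L_T>0$ there and $\hat R(0)=1$. The projection estimator is
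$$\hat f_m=\Pi_m\hat L_X=\sum_{j<m}\hat a_j\varphi_j .$$
It can be computed from the empirical coefficients
$$\hat z_j=\frac1n\sum_{i=1}^n[\varphi_j(W_i)+W_i\varphi_j'(W_i)],\qquad \hat\tau_j=\frac1N\sum_{i=1}^N\varphi_j(T_i)$$
with one real integral and $O(m^2)$ operations.

**Proposition 4.1.** *Set $\hat y_{-1}=0$ and $\hat y_0=\sqrt2\exp\int_0^1(\hat R(u)-1)u^{-1}du$. Then, successively for $j=0,1,\dots$,*
$$\hat a_j=\frac1{\hat\tau_0}\Big(\sum_{k\le j}\hat z_{j-k}\hat y_k-\sum_{k<j}\hat\tau_{j-k}\hat a_k\Big),\qquad \hat y_{j+1}=\frac{2\hat a_j-\hat y_j+j\hat y_{j-1}}{j+1}. \tag{6}$$

The first equation is the empirical form of $f_T\star f=f_Z\star f_Y$, from which the noise has disappeared. It is analogous to the cross-relation of blind channel identification (Xu *et al.* (1995)). The second is the three-term relation of the multiplicative censoring model.

Put $\nu=n\wedge N$ and $\ell=\log\nu$. To control rare events, we use
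$$\tilde f_m=\hat f_m\big/\max\big(1,\|\hat f_m\|/\nu\big).$$

### 4.2. Upper risk bound

Our benchmark is
$$\check f_m=\Pi_m(\hat L_Z/L_V),$$
which requires the law of $V$. Division by $L_V$ amounts to the inversion of a triangular Toeplitz matrix, and $\check f_m$ is exactly estimator (27) of Comte and Genon-Catalot (2017). For $m\ge2$, set
$$\Delta(m)=\begin{cases}m^{r+3/2},&r<3/2,\\ m^3\log m,&r=3/2,\\ m^{2r},&r>3/2,\end{cases}\qquad v(m)=\frac{\Delta(m)}n+\frac{m^{r+1/2}}N .$$

**Theorem 4.1.** *Assume (A1)-(A2) with $s>1$, and let $\nu\ge\nu_0$. For every $m\ge2$ such that $m\,v(m)\le\ell^{-6}$,*
$$\mathbb E\|\tilde f_m-\check f_m\|^2\le C\frac{v(m)}{\log^2m}, \tag{7}$$
$$\mathbb E\|\tilde f_m-f\|^2\le\|f-f_m\|^2+C\Big(\frac{\Delta(m)}n+\frac{m^{r+1/2}}{N\log^2m}\Big). \tag{8}$$

**Corollary 4.1.** *Let $s>1$, $\nu\ge\nu_0$ and $m_{\rm opt}=\lceil(\psi_1(n)+\psi_2(N))^{-1/s}\rceil$. Then*
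$$\sup_{\mathcal P}\mathbb E\|\tilde f_{m_{\rm opt}}-f\|^2\le C\big(\psi_1(n)+\psi_2(N)\big).$$
*If moreover $N\ge n^{(2s+2r+1)/(2s+2r+3)}$, this bound has order $\psi_1(n)$ and*
$$\sup_{\mathcal P}\mathbb E\|\tilde f_{m_{\rm opt}}-\check f_{m_{\rm opt}}\|^2\le C\,\frac{\psi_1(n)}{\log^2n}.$$

**Remark 4.1.** For a known Gamma noise of integer shape $r$, Proposition 6.1 of Comte and Genon-Catalot (2017), with the matrix estimates of Comte *et al.* (2017), gives a variance bound of order $m^{2r+2}/n$. For $N=n$, the variance term in (8) is of smaller order, although the noise is unknown.

### 4.3. Lower bound

**Theorem 4.2.** *Let $s>1$, $r>0$, $D>0$ and $K\ge K_0(r)$, where $K_0(r)$ depends only on $r$. For all $n,N\ge2$ and every estimator $f^*$ based on (2),*
$$\sup_{\mathcal P}\mathbb E\|f^*-f\|^2\ge c\big(\psi_1(n)+\psi_2(N)\big).$$
*The bound $c\psi_1(n)$ remains valid if the law of $T$ is given, and the bound $c\psi_2(N)$ if the law of $W$ is given.*

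**Remark 4.2.** The logarithmic gain comes from the origin. An error on the noise is most harmful when $L_X$ decays slowly, which happens when $f(0)>0$. But the density of $XU$ then has a logarithmic peak at $0$, and this makes $T$ more informative about $V$. Inequality (13) below quantifies the compensation.

### 4.4. Adaptive estimation

The penalty must not involve $r$, since the noise is unknown. We use $\hat\varrho_m=1/(m\hat L_T(m))$ as a substitute for $m^r$ and set
$$\operatorname{pen}(m)=\ell^6\Big(\frac{m^{3/2}\hat\varrho_m+\hat\varrho_m^2}n+\frac{m^{1/2}\hat\varrho_m}N\Big).$$
Let $\mathcal G=\{2^k:1\le k\le\log_2\nu\}$ and $\widehat{\mathcal M}=\{m\in\mathcal G:m\operatorname{pen}(m)\le\ell^{-3}\}$. We select
$$\hat m=\arg\min_{m\in\widehat{\mathcal M}}\big(-\|\hat f_m\|^2+\operatorname{pen}(m)\big),$$
with $\hat m=2$ if $\widehat{\mathcal M}$ is empty. This rule uses none of $s,r,D,K$.

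**Theorem 4.3.** *Assume (A1)-(A2) with $s>1$, and let $\nu\ge\nu_0$. Then*
$$\mathbb E\|\tilde f_{\hat m}-f\|^2\le\inf_{m\in\mathcal G,\ mv(m)\le\ell^{-10}}\big(3\|f-f_m\|^2+C\ell^6v(m)\big)\lesssim\ell^8\big(\psi_1(n)+\psi_2(N)\big).$$

## 5. Extensions and concluding remarks

A sample of $Z$ can be turned into a sample of $W$ by multiplying it by simulated uniform variables. The upper bounds therefore apply to independent samples of $X+V$ and $XU+V$. Randomly attenuating the signal in part of an experiment can thus replace a noise sample.

Theorem 3.1 covers beta multipliers and products of uniform variables, but our risk bounds concern only uniform $U$ and $s>1$. The powers of $\ell$ in the adaptive rule have not been optimized, and the rule would need calibration in practice. We do not know the smallest possible price of adaptation.

## 6. Proofs

### 6.1. Proof of Theorem 3.1 and Corollary 3.1

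The function $z\mapsto\mathbb EU^z$ is holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. By the reflection principle, it cannot vanish on an interval of the imaginary axis. We have $\mathbb P(Z=0)=\mathbb P(W=0)$ and, for real $u$,
$$\mathbb E[W^{iu};W>0]=\mathbb E[Z^{iu};Z>0]\ \mathbb EU^{iu}. \tag{9}$$
By continuity, the law of $W$ determines that of $Z$. The two observed laws therefore determine
$$\frac{L_Z(p)}{L_T(p)}=\frac{L_X(p)}{\mathbb EL_X(pU)},\qquad p\ge0 .$$

Suppose that $(X',V')$ gives the same observed laws, and let $h=L_{X'}/L_X$. Then $h$ is continuous on $[0,\infty)$, $h(0)=1$, and
$$h(p)=\frac{\mathbb E[h(pU)L_X(pU)]}{\mathbb E[L_X(pU)]}.$$
Let $p_*$ be the smallest maximizer of $h$ on an interval $[0,P]$. If $p_*>0$, then $h(p_*U)\le h(p_*)$, with strict inequality on $\{U<1\}$. This contradicts the last identity. Hence $h\le1$, and $h=1$ by symmetry. So $L_X$ is determined, and then $L_V=L_Z/L_X$.

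For uniform $U$, we have $(pL_W)'=L_Z$ and $(pL_Y)'=L_X$. Thus $R=L_X/L_Y=1+pL_Y'/L_Y$, and integration from $L_Y(0)=1$ gives (5).

In the corollary, (9) determines $\mathbb EU^{iu}$ for $u$ near $0$. The reflection principle, applied to the difference of two candidates, shows that this determines the law of $U$. Theorem 3.1 then applies. □

### 6.2. Proof of Proposition 4.1

By (4), $\hat z_j=c_j(\hat L_Z)$ and $\hat\tau_j=c_j(\hat L_T)$. Put $\hat y_j=c_j(\hat L_Y)$, so that $\hat y_0=\sqrt2\hat L_Y(1)$. Comparing coefficients in $\hat L_T\hat L_X=\hat L_Z\hat L_Y$ gives the first equation, where $\hat\tau_0>0$.

Next, $\hat L_X=(p\hat L_Y)'$ and $d/dp=\frac12(1-w)^2d/dw$. With $y(w)=\sum_j\hat y_jw^j$, this reads
$$2\sum_j\hat a_jw^j=(1-w)y(w)+(1-w^2)y'(w).$$
Hence $2\hat a_j=-j\hat y_{j-1}+\hat y_j+(j+1)\hat y_{j+1}$. □

### 6.3. Deterministic estimates

In Sections 6.3 and 6.4, we write $x=\operatorname{Re}p$ and $t=|1+p|$. As $1-|w|^2=4x/t^2$, the disc $|w|^2\le1-1/m$ corresponds to the disc
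$$\mathbb D_m=\{p:4mx\ge t^2\}.$$
It contains $1$, and its points satisfy $1/(4m)\le x$ and $1+x\le t\le4m$. Let $\Gamma_m$ be its boundary. Define
$$\sigma(p)=\frac{t^{r+1}}{\sqrt{nx}\,(1+x)}+\frac{t^r}{\sqrt N(1+x)^{r/2+3/8}},\qquad \sigma_m(p)=\sigma(p)\big(1+\mathbf 1_{|p|<1}\log m\big).$$

**Lemma 6.1.** *Let $m\geq2$. If $\Phi$ is holomorphic near $\mathbb D_m$, then*
$$\|\Pi_m\Phi\|^2\le\int_{\Gamma_m}|\Phi|^2|dp|. \tag{10}$$
*Moreover,*
$$\int_{\Gamma_m}\sigma_m^2|dp|\lesssim v(m),\qquad \int_{\Gamma_m}\frac{\sigma_m^2\,|dp|}{\log^2(et)}\lesssim\frac{v(m)}{\log^2m},\qquad \sup_{\Gamma_m}t^2\sigma_m^2\lesssim m\,v(m). \tag{11}$$

*Proof.* Let $\rho^2=1-1/m$ and $w=\rho e^{i\vartheta}$. Then $|dp|=\rho t^2d\vartheta/2$, and $\rho^{-2j}\le e$ for $j<m$. By Parseval's formula,
$$\sum_{j<m}|c_j(\Phi)|^2\le\frac e{2\pi\rho}\int_{\Gamma_m}|\Phi|^2|dp|,$$
which gives (10).

On $\Gamma_m$ we have $x=t^2/(4m)$, so $t\sigma^2\lesssim Q(t)$, where
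$$Q(t)=\frac mn\,\frac{t^{2r+1}}{(1+t^2/m)^2}+\frac1N\,\frac{t^{2r+1}}{(1+t^2/m)^{r+3/4}} .$$
By convexity, the part of $\Gamma_m$ in the disc $t\le2^{k+1}$ has length at most $2^{k+2}\pi$. The part where $2^k\le t<2^{k+1}$ therefore contributes at most $CQ(2^k)$ to $\int\sigma^2|dp|$. Summing geometric series on each side of $\sqrt m$ gives
$$\sum_{2^k\le4m}Q(2^k)\lesssim\frac{m^{r+3/2}}n+\frac{m^3}n\sum_{\sqrt m<2^k\le4m}2^{k(2r-3)}+\frac{m^{r+1/2}}N\lesssim v(m).$$
The terms with $2^k\le2m^{1/4}$ sum to at most $Cm^{-1/4}v(m)$, and they cover the arc $|p|<1$. For the other terms, $\log(et)\gtrsim\log m$. Together with $t\le4m$, this proves (11). □

**Lemma 6.2.** *Under (A1), $f$ has a continuous version with $\|f\|_\infty\lesssim1$. Let $\kappa=f(0)$ and $\lambda(p)=1+\kappa\log t$. For $x>0$,*
$$|L_X(p)|\lesssim\frac1t,\qquad |L_Y(p)|\asymp\frac{\lambda(p)}t, \tag{12}$$
$$\frac{|L_X(p)|}{|L_Y(p)|}\asymp\frac{t|L_X(p)|}{\lambda(p)}\lesssim\frac1{\log(et)}. \tag{13}$$

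*Proof.* Let $\delta=\min(1,(s-1)/4)$. The Cauchy-Schwarz inequality and $|a_0(f)|\le\sqrt2$ give $\sum_j(1+j)^\delta|a_j(f)|\lesssim1$. The Laguerre series thus converges uniformly, and $0\le\kappa=\sqrt2\sum_ja_j(f)\lesssim1$. Since $|w^j-1|\le2\min(1,j/t)$, formula (4) yields
$$|(1+p)L_X(p)-\kappa|\lesssim t^{-\delta}. \tag{14}$$
This proves the first bound in (12). Integrating $L_X$ along $[0,p]$, we also get
$$pL_Y(p)=\kappa\log t+O(1). \tag{15}$$

If $|p|\le1/K$, then $|L_Y(p)-1|\le|p|\,\mathbb EY\le1/2$, and the second assertion of (12) holds. If $|p|>1/K$, we use
$$\operatorname{Re}\big(pL_Y(p)\big)=\mathbb E\,\frac{1-\operatorname{Re}e^{-pX}}X .$$
For $0<c_0<1$, consider the set of $y\in[0,2K]$ with $\operatorname{Re}e^{-py}\ge1-c_0$. On this set, both $e^{-xy}\ge1-c_0$ and $\cos(y\operatorname{Im}p)\ge1-c_0$. One of $x$ and $|\operatorname{Im}p|$ exceeds $1/(2K)$, so its Lebesgue measure tends to $0$ with $c_0$, uniformly in $p$. As $f$ is bounded, we can fix $c_0$ so that $X$ belongs to this set with probability at most $1/4$.

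Since $\mathbb P(X\le2K)\ge1/2$, it follows that $|pL_Y(p)|\ge c_0/(8K)$. With (15), this gives $|pL_Y(p)|\asymp\lambda(p)$ and completes (12). Finally, (13) follows from (14) and $(\kappa+t^{-\delta})/(1+\kappa\log t)\lesssim1/\log(et)$. □

### 6.4. Stochastic estimates

By (12) and (A2), $L_Y$, $L_V$ and $L_T$ have no zero in the right half-plane. There we define
$$\alpha=\frac{\hat L_Z-L_Z}{L_V},\qquad \beta=\frac{\hat L_T}{L_T}-1,\qquad J(z)=\frac{|\alpha(z)/L_Y(z)|+|R(z)\beta(z)|}{|z|},$$
and
$$S(p)=|\beta(p)|+\int_0^1J(u)\,du+|p-1|\int_0^1J(1-u+up)\,du .$$
Write $[\xi]_q=(\mathbb E|\xi|^q)^{1/q}$. The constants below do not depend on $q$.

**Lemma 6.3.** *If $m\ge2$, $mv(m)\le1$, $p\in\mathbb D_{2m}$ and $q\ge2$, then*
$$[\alpha(p)]_q\lesssim q\,\sigma(p),\qquad [S(p)]_q\lesssim q^{3/2}\,\frac{t\,\sigma_m(p)}{\lambda(p)} .$$

*Proof. Step 1: the terms $\alpha$ and $\beta$.* The density of $W$ is bounded by
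$$\mathbb E(1/Z)=\int_0^\infty L_X(u)L_V(u)du\lesssim1.$$
Let $\xi=(1-pW)e^{-pW}$. Using $\mathbb EW\le K$ if $x\le1$, and the bound on the density if $x>1$, we get
$$|\xi|\le\frac{2t}x,\qquad \mathbb E|\xi|^2\le2\,\mathbb E\big[(1+t^2W^2)e^{-2xW}\big]\lesssim\frac{t^2}{x(1+x)^2}.$$
As $(1+x)^2/x\lesssim m\le n$, inequality (A.2) of the Appendix and assumption (A2) give the bound on $\alpha$.

Similarly, $|e^{-pT}|\le1$ and $\mathbb E|e^{-pT}|^2=L_T(2x)\lesssim(1+x)^{-r-3/4}$ by (12). Since $(1+x)^{r+3/4}\lesssim N$ and $|L_T(p)|\asymp\lambda(p)t^{-r-1}$, inequality (A.2) gives
$$[\beta(p)]_q\lesssim q\,\frac{t\sigma(p)}{\lambda(p)},\qquad\text{and then}\qquad[J(p)]_q\lesssim q\,\frac{t\sigma(p)}{|p|\lambda(p)}, \tag{16}$$
where we used $|R|\lesssim1$. We also note that
$$t\sigma(p)/\lambda(p)\gtrsim\nu^{-1/2}, \tag{17}$$
because $t\sigma(p)\ge(t/\nu)^{1/2}$ and $\lambda(p)\lesssim t^{1/2}$.

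*Step 2: the segment $[0,1]$.* On this segment, $J(u)\lesssim u^{-1}(|\hat L_Z-L_Z|+|\hat L_T-L_T|)(u)$. The variables $(1-uW)e^{-uW}-1$ and $e^{-uT}-1$ are bounded in modulus by $2\min(1,uW)$ and $\min(1,uT)$. Their $[\cdot]_q$-norms are thus $\lesssim u^{1/q}$. By (A.1),
$$\Big[\int_0^1J(u)du\Big]_q\lesssim\sqrt{q/\nu}\int_0^1u^{1/q-1}du=q^{3/2}\nu^{-1/2}.$$

*Step 3: the segment $[1,p]$.* Let $z=1-u+up\in\mathbb D_{2m}$, with $x_z=\operatorname{Re}z$ and $t_z=|1+z|$. Note that $|p-1|\le t$.

If $u\le1/(2t)$, then $x_z\ge1/2$ and $t_z\le5/2$. By (16), this range contributes at most $Cq\nu^{-1/2}$ to $[S(p)]_q$.

If $u>1/(2t)$, then
$$ut\le t_z\le5ut,\qquad x_z\ge ux,\qquad 1+x_z\ge u(1+x).$$
Consequently $\sigma(z)\lesssim u^{-1/2}\sigma(p)$ and $\lambda(p)\lesssim\lambda(z)\log(e/u)$. By (16), this range contributes at most
$$Cq\,\frac{t\sigma(p)}{\lambda(p)}\int_0^1\frac{\log(e/u)}{\sqrt u}\Big(1+\frac1{|z|}\Big)du .$$
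Now $|z|\ge\max(1-u,u|p|)$ and $|p|\ge1/(8m)$. The integral is therefore $O(1)$ if $|p|\ge1$, and $O(\log m)$ otherwise. Adding the bounds and using (17) ends the proof. □

**Lemma 6.4.** *Let $\nu\ge\nu_0$, $m\geq 2$ and $mv(m)\le\ell^{-6}$. There is an event $\Omega_m$ with $\mathbb P(\Omega_m^c)\le\nu^{-8}$ such that, for all $q\ge2$,*
$$\big[\|\check f_m-f_m\|\big]_q\lesssim q\sqrt{v(m)},\qquad \big[\mathbf 1_{\Omega_m}\|\hat f_m-\check f_m\|\big]_q\lesssim q^{3/2}\frac{\sqrt{v(m)}}{\log m}. \tag{18}$$

*Proof.* Since $\check f_m-f_m=\Pi_m\alpha$, the first bound follows from (10), Minkowski's inequality, Lemma 6.3 and (11).

Let $\Omega_m=\{\sup_{\mathbb D_m}S\le1/\ell\}$. The function $S$ is a sum of integrals of moduli of holomorphic functions of $p$, so $S^q$ is subharmonic. In the variable $w$, the Poisson kernel of $\mathbb D_{2m}$ is at most $8m$ at the points of $\mathbb D_m$. By Lemma 6.3, (11) and $v(2m)\lesssim v(m)$,
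$$\mathbb E\sup_{\mathbb D_m}S^q\le8m\sup_{p\in\Gamma_{2m}}\mathbb ES(p)^q\le8m\big(Cq^{3/2}\sqrt{mv(m)}\big)^q .$$
Take $q=\ell$ and note that $m\le\nu$. Markov's inequality gives $\mathbb P(\Omega_m^c)\le8\nu(C\ell^{-1/2})^\ell\le\nu^{-8}$ for large $\nu$.

On $\Omega_m$, we have $|\beta|\le1/2$ on $\mathbb D_m$. Hence $\hat L_T$ has no zero there, and $\hat L_X$ extends holomorphically to a neighbourhood of $\mathbb D_m$. For $u\in[0,1]$, we also have
$$1+\beta(u)\ge\hat L_T(1)\ge L_T(1)/2\gtrsim1.$$
Let $\eta(p)$ be the integral of $(\hat R(z)-R(z))/z$ along $[0,1]\cup[1,p]$. Direct substitution gives
$$\hat R-R=\frac{\alpha/L_Y-R\beta}{1+\beta},\qquad \hat L_X-\frac{\hat L_Z}{L_V}=(L_X+\alpha)\Big(\frac{e^\eta}{1+\beta}-1\Big).$$
The first identity shows that $|\eta|\lesssim S\le1/\ell$ on $\mathbb D_m$. The second then yields
$$|\hat L_X-\hat L_Z/L_V|\lesssim|L_X|S+|\alpha|/\ell .$$
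By Lemma 6.3 and (13), the $[\cdot]_q$-norm of the right-hand side is at most
$$Cq^{3/2}\sigma_m(p)\Big(\frac1{\log(et)}+\frac1{\log m}\Big).$$
We conclude by (10), Minkowski's inequality and (11). □

### 6.5. Proof of Theorem 4.1 and Corollary 4.1

We have $\|f\|^2\le2+D$, so $\mathbb E\|\check f_m\|^4\lesssim1$ by (18). The estimator $\tilde f_m$ is the projection of $\hat f_m$ on the ball of radius $\nu$, and this projection is $1$-Lipschitz. Therefore
$$\|\tilde f_m-\check f_m\|\le\mathbf 1_{\Omega_m}\|\hat f_m-\check f_m\|+\|\check f_m\|\mathbf 1_{\|\check f_m\|>\nu}+(\nu+\|\check f_m\|)\mathbf 1_{\Omega_m^c}.$$
The last two terms have second moments $O(\nu^{-2})$. As $v(m)\ge\sqrt m/\nu$, inequality (7) follows from (18). Inequality (8) follows from (7), (18) and $\|\tilde f_m-f\|^2=\|f-f_m\|^2+\|\tilde f_m-f_m\|^2$.

For $m=m_{\rm opt}$, definition (3) gives
$$\frac{\Delta(m)}n+\frac{m^{r+1/2}}{N\log^2m}\lesssim m^{-s}\asymp\psi_1(n)+\psi_2(N). \tag{19}$$
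Thus $mv(m)\lesssim m^{1-s}\log^2m$. Since $s>1$ and $m\gtrsim\nu^c$, this is eventually smaller than any fixed negative power of $\ell$. We may apply (8), with $\|f-f_m\|^2\le Dm^{-s}$.

Under the additional condition on $N$, we have $\psi_2(N)\lesssim\psi_1(n)$ and $m^{s+r+1/2}\lesssim N$. Hence $v(m)\lesssim\psi_1(n)$ and $\log m\asymp\log n$, and (7) gives the last assertion. □

### 6.6. Proof of Theorem 4.2

We perturb the signal and correct the noise so that one of the two observed laws stays fixed. Such a compensation is used by Neumann (1997) in the problem with a noise sample. The base point is $f_0(y)=e^{-y}$, with the Gamma noise density $g_0$ defined by $L_{g_0}(p)=(1+2p)^{-r}$. In this proof, a subscript $0$ refers to this base point.

**Step 1: admissible corrections of the noise.** Set
$$\|h\|_*=\int_0^\infty|h(y)|e^{y/2}dy+\sup_{y>0}y|h(y)|e^{y/2}.$$
Splitting the following integral at $y/2$ gives
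$$\frac{(g_0\star|h|)(y)}{g_0(y)}=\int_0^y(1-u/y)^{r-1}|h(u)|e^{u/2}du\le(2+2/r)\|h\|_* . \tag{20}$$
Suppose that a function $\mu$ satisfies
$$\int\mu=0,\qquad g_0\star|\mu|\le g_0/4. \tag{21}$$
Taking Laplace transforms at real points shows that $|L_\mu|\le1/4$ for $\operatorname{Re}p>-1/2$. The series $g=\sum_{k\ge0}(-1)^kg_0\star\mu^{\star k}$ converges and satisfies
$$|g-g_0|\le g_0/3,\qquad L_g=L_{g_0}/(1+L_\mu). \tag{22}$$
Thus $g$ is a probability density, and it satisfies (A2) for $K\ge K_0(r)$. We take $K_0(r)\geq2$.

**Step 2: perturbations of the signal.** Fix an integer $d\ge\max(r,s,2)$ and a nonzero $\omega\in C_c^\infty(0,1)$ orthogonal to the polynomials of degree less than $d$. Let $m\ge4$ be a power of $4$.

For a scale $a\in\{1,1/4,\dots,1/m\}$, put $b=\sqrt{a/m}$ and divide $[a,2a]$ into $a/b$ intervals $[y_j,y_j+b]$. Given an amplitude $A=A_a$, define
$$k_j(y)=\frac{Ab}a\,\omega\Big(\frac{y-y_j}b\Big),\qquad h_j(y)=-yk_j'(y).$$
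The index $j$ runs over the intervals of all scales in use, so the supports are disjoint. We have $\int h_j=\int k_j=0$, $|h_j|\lesssim A$ and $\|h_j\|^2\asymp A^2b$.

Let $\Theta(u)=\min(u^d,u^{-d})$. The functions $\omega(u)$, $\omega'(u)$ and $u\omega'(u)$ are smooth and have $d$ vanishing moments. Hence, for $\operatorname{Re}p\ge-1/3$,
$$|L_{k_j}(p)|\lesssim\frac{Ab^2}a\Theta(b|p|),\qquad |L_{h_j}(p)|\lesssim Ab\,\Theta(b|p|). \tag{23}$$
Note that $u^{-r}\Theta(u)\le\min(1,u^{-2})$.

For a binary vector $\theta$, set $k_\theta=\sum\theta_jk_j$, $h_\theta=\sum\theta_jh_j$ and $f_\theta=f_0+h_\theta$. If $\max_aA_a$ is small, $f_\theta$ is a density with $|f_\theta-f_0|\le f_0/2$, and its mean is at most $3/2$. The corresponding density of $XU$ is $f_{Y,0}+k_\theta$.

To bound the regularity norm, use the symmetric operator $\mathcal Ah=-(yh')'+yh$, for which $\mathcal A\varphi_i=(2i+1)\varphi_i$. As $a/b^2=m$ and $b\le a$, rescaling gives $\|\mathcal A^dh_j\|^2\lesssim m^{2d}A^2b$. Since $f_0$ is proportional to $\varphi_0$,
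$$\sum_ii^sa_i^2(f_\theta)\le m^s\big(\|h_\theta\|^2+m^{-2d}\|\mathcal A^dh_\theta\|^2\big)\lesssim m^s\sum_aaA_a^2 . \tag{24}$$

Each $f_\theta$ will be paired with a noise density $g_\theta$ of the form (22). The densities of $Z$, $W$ and $T$ are then at least one third of their values at the base point. For $y\ge1$, both $f_{Z,0}(y)$ and $f_{T,0}(y)$ are $\gtrsim\int_{y-1/2}^yg_0$. Also $f_{W,0}(y)\ge\int_{y+1}^{y+2}f_{Z,0}(u)u^{-1}du$. Consequently
$$f_{W,\theta}(y)\gtrsim e^{-2y/3}\quad(y>0),\qquad f_{T,\theta}(y)\gtrsim e^{-2y/3}\quad(y\ge1).$$
Plancherel's formula gives
$$\chi^2(f_{W,\theta},f_{W,\theta'})\lesssim\int_{\operatorname{Re}p=-1/3}|L_{W,\theta}-L_{W,\theta'}|^2|dp|. \tag{25}$$
The same bound holds for $T$ when the two densities coincide on $(0,1)$.

Below, $\varepsilon>0$ is a small constant, and the implicit constants do not depend on it.

**Step 3: a family with a fixed law of $T$.** Take $m\asymp\psi_1(n)^{-1/s}$, use all the scales, and set $A_a^2=\varepsilon^2a^2/(nb^{2r+3})$. Then
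$$\sum_aaA_a^2=\frac{\varepsilon^2m^{r+3/2}}n\sum_aa^{3/2-r}\asymp\frac{\varepsilon^2\Delta(m)}n\asymp\varepsilon^2m^{-s}. \tag{26}$$
In particular, $\sum_aA_a\lesssim\varepsilon m^{-s/2}\sum_aa^{-1/2}\lesssim\varepsilon$. By (24), assumption (A1) holds for small $\varepsilon$.

Put $G_\theta=pL_{Y,\theta}=G_0+pL_{k_\theta}$, where $G_0(p)=\log(1+p)$. The density
$$\gamma(y)=\int_0^1\frac{y^{u-1}e^{-y}}{\Gamma(u)}du$$
satisfies $\|\gamma\|_*\lesssim1$ and $L_\gamma=p/((1+p)G_0)$. Take $\mu_\theta=\gamma\star(k_\theta+k_\theta')$. As $\|k_\theta+k_\theta'\|_*\lesssim\sum_aA_a\lesssim\varepsilon$, two applications of (20) give (21). Let $g_\theta$ be the associated noise density.

We have $1+L_{\mu_\theta}=G_\theta/G_0$. With $B=G_0L_{g_0}$, it follows that
$$pL_{T,\theta}=B,\qquad L_{Z,\theta}=B\,G_\theta'/G_\theta .$$
In particular, the law of $T$ does not depend on $\theta$.

Let $\theta,\theta'$ differ only at $j$, and put $\Lambda=\log(1+L_{\mu_\theta})-\log(1+L_{\mu_{\theta'}})$. Then $|\Lambda|\lesssim|pL_{k_j}/G_0|$, and
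$$p\,(L_{W,\theta}-L_{W,\theta'})(p)=\int_0^pB\Lambda'=B(p)\Lambda(p)-\int_0^pB'\Lambda .$$
For $\operatorname{Re}p\ge-1/3$,
$$|B'(p)|\lesssim\frac{\log(2+|p|)}{(1+|p|)^{r+1}},\qquad \Big|\frac p{G_0(p)}\Big|\lesssim\frac{1+|p|}{\log(2+|p|)}.$$
Thus $|B\Lambda|\lesssim|p|^{1-r}|L_{k_j}|$ and $|B'\Lambda|\lesssim|p|^{-r}|L_{k_j}|$. Using (23) and integrating along the segment $[0,p]$, we obtain
$$|L_{W,\theta}-L_{W,\theta'}|(p)\lesssim\frac{Ab^{r+2}}a\min\Big(1,\frac1{b|p|}\Big).$$
By (25), the $\chi^2$-divergence is $\lesssim A^2b^{2r+3}/a^2=\varepsilon^2/n$. For small $\varepsilon$, Lemma A.2 bounds the maximal risk from below by $\frac18\sum_j\|h_j\|^2$. By (26), this has order $\varepsilon^2\psi_1(n)$.

**Step 4: a family with a fixed law of $W$.** Take $m\asymp\psi_2(N)^{-1/s}$ and use only the scale $a=1$, with $b=m^{-1/2}$ and $A=\varepsilon b^s$. By (24), assumption (A1) holds for small $\varepsilon$.

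Take $\mu_\theta=h_\theta+h_\theta'$. Then $\|\mu_\theta\|_*\lesssim\varepsilon b^{s-1}\le\varepsilon$, so (21) holds. This time $1+L_{\mu_\theta}=L_{f_\theta}/L_{f_0}$. Hence $f_\theta\star g_\theta=f_0\star g_0$, and the law of $W$ does not depend on $\theta$.

Since $k_\theta$ and $\mu_\theta$ vanish on $(0,1)$, all the densities $f_{T,\theta}$ coincide there. For $\operatorname{Re}p\ge-1/3$,
$$L_{T,\theta}=\frac{L_{Y,\theta}L_{g_0}}{1+(1+p)L_{h_\theta}},\qquad |L_{Y,\theta}(p)|=\Big|\frac{\log(1+p)}p+\frac{L_{k_\theta+k_\theta'}(p)}{1+p}\Big|\lesssim\frac{\log(2+|p|)}{1+|p|}.$$
If $\theta,\theta'$ differ only at $j$, then (23) gives
$$|L_{T,\theta}-L_{T,\theta'}|\lesssim|p|^{-r}\big(|L_{k_j}|+\log(2+|p|)|L_{h_j}|\big)\lesssim Ab^{r+1}\log(2+|p|)\min\big(1,(b|p|)^{-2}\big).$$
By (25) for $T$, the $\chi^2$-divergence is at most
$$CA^2b^{2r+1}\log^2m=C\varepsilon^2m^{-(s+r+1/2)}\log^2m\lesssim\varepsilon^2/N .$$
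Lemma A.2 gives a lower bound of order $\sum_j\|h_j\|^2\asymp\varepsilon^2m^{-s}\asymp\varepsilon^2\psi_2(N)$. Taking the larger of the two lower bounds proves the theorem. □

### 6.7. Proof of Theorem 4.3

Let $\mathcal E$ be the event on which, for every $m\in\mathcal G$:

1. $|\hat L_T(m)-L_T(m)|\le L_T(m)/2+\ell^2/N$;
2. $\|\hat f_m-f_m\|^2\le\ell^{7/2}v(m)$ whenever $mv(m)\le\ell^{-6}$.

The variable $e^{-mT}$ lies in $[0,1]$ and has variance at most $L_T(m)$. By Bernstein's inequality, property 1 fails for a given $m$ with probability at most $2e^{-c\ell^2}$. By (18) with $q=\ell$, property 2 fails with probability at most $\nu^{-8}+(C\ell^{-1/4})^\ell$. Hence $\mathbb P(\mathcal E^c)\le\nu^{-7}$ for large $\nu$. We now work on $\mathcal E$.

By (12) and (A2), $m^r/\ell\lesssim1/(mL_T(m))\lesssim m^r$. If either $NL_T(m)$ or $N\hat L_T(m)$ is at least $4\ell^2$, property 1 gives $\hat L_T(m)\asymp L_T(m)$. In that case
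$$\ell^4v(m)\lesssim\operatorname{pen}(m)\lesssim\ell^6v(m). \tag{27}$$

If $m\in\widehat{\mathcal M}$, the last term of the penalty forces $N\hat L_T(m)\ge\ell^9$. So (27) holds and $mv(m)\lesssim\ell^{-7}$. For large $\nu$, property 2 then gives
$$\|\hat f_m-f_m\|^2\le\operatorname{pen}(m)/4\qquad\text{for all }m\in\widehat{\mathcal M}. \tag{28}$$

Now fix $m\in\mathcal G$ with $mv(m)\le\ell^{-10}$. Then $NL_T(m)\gtrsim Nm^{-r-1}\ge\ell^{10}$, so (27) holds and $m\in\widehat{\mathcal M}$. Put $\zeta=\hat f_{m\vee\hat m}-f_{m\vee\hat m}$. The coefficients $\hat a_j$ do not depend on the dimension, so for $k\in\{m,\hat m\}$,
$$\|\hat f_k-f\|^2=\|f\|^2-\|\hat f_k\|^2+2\langle\hat f_k,\zeta\rangle .$$
The definition of $\hat m$ therefore implies
$$\|\hat f_{\hat m}-f\|^2\le\|\hat f_m-f\|^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)+\tfrac14\|\hat f_{\hat m}-\hat f_m\|^2+4\|\zeta\|^2 .$$
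By (28), $4\|\zeta\|^2\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$. Also $\|\hat f_{\hat m}-\hat f_m\|^2\le2\|\hat f_{\hat m}-f\|^2+2\|\hat f_m-f\|^2$. Hence
$$\|\hat f_{\hat m}-f\|^2\le3\|\hat f_m-f\|^2+4\operatorname{pen}(m)\le3\|f-f_m\|^2+C\ell^6v(m).$$
Passing to $\tilde f_{\hat m}$ does not increase the error, because $\|f\|\le\nu$. The event $\mathcal E^c$ contributes at most $4\nu^{-5}\lesssim v(m)$ to the risk. This proves the first inequality.

For the second, choose a power of $2$ within a factor $2$ of $m_{\rm opt}$. By (19), it satisfies $v(m)\lesssim\ell^2m^{-s}$ and, for large $\nu$, $mv(m)\le\ell^{-10}$. □

## Appendix A. Moment inequalities and Assouad's lemma

The first inequality below is that of Marcinkiewicz and Zygmund. The second follows by integrating Bernstein's inequality. See Boucheron *et al.* (2013), Chapters 2 and 15.

**Lemma A.1.** *Let $\bar\xi$ be the mean of $n$ independent copies of a bounded complex variable $\xi$. There is a numerical constant $C$ such that, for all $q\ge2$,*
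$$[\bar\xi-\mathbb E\xi]_q\le C\sqrt{q/n}\,[\xi]_q, \tag{A.1}$$
$$[\bar\xi-\mathbb E\xi]_q\le Cq\big(n^{-1/2}[\xi]_2+n^{-1}\|\xi\|_\infty\big). \tag{A.2}$$

The next statement combines Assouad's lemma with Pinsker's inequality. See Tsybakov (2009), Chapter 2.

**Lemma A.2.** *Let $f_\theta=f_0+\sum_j\theta_jh_j$, where $\theta$ ranges over a finite binary cube and the $h_j$ have disjoint supports. Suppose that the samples (2) have densities $f_{W,\theta}$ and $f_{T,\theta}$ such that*
$$n\,\chi^2(f_{W,\theta},f_{W,\theta'})+N\,\chi^2(f_{T,\theta},f_{T,\theta'})\le1/2$$
*whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator $f^*$ satisfies*
$$\max_\theta\mathbb E_\theta\|f^*-f_\theta\|^2\ge\frac18\sum_j\|h_j\|^2 .$$
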